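# When Does Near-Feasibility Certify Optimality? The Stopping Test for Augmented Lagrangian Duals

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual bundle method of Cordova, de Oliveira and Sagastizábal stops at the first primal point whose infeasibility is below a tolerance. We ask whether this point becomes optimal, up to the accuracy $\eta$ of the subproblems, as the tolerance vanishes. We give an exact criterion for radial augmenting functions $\psi(\|\cdot\|)$, at least two constraints, and stepsizes bounded above and away from zero. The answer is positive for all problems whose value function has lower modulus $\omega$ if and only if $s(\omega(s)+\eta)/\psi(s)$ stays bounded as $s\downarrow0$. The sharp Lagrangian meets this criterion on every problem. With exact subproblems, the proximal Lagrangian meets it precisely for the moduli of calm problems. On a mixed-integer convex problem with three relaxed constraints, the exact proximal variant returns a point near the worst feasible one for every small tolerance. We also obtain best possible error exponents for exact subproblems, and a modified test that is always valid.

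**Keywords** Bundle methods · Augmented Lagrangian duals · Stopping criteria · Calmness

**Mathematics Subject Classification (2020)** 65K10 · 90C26 · 49M29

## 1 Introduction

Consider the problem

$$\mathtt{PV}:=\min_{x\in X}\varphi(x)\quad\text{s.t.}\quad h(x)=0,\tag{1}$$

where $X\subset\mathbb R^n$ is compact, $\varphi$ and $h:X\to\mathbb R^m$ are continuous, and a feasible point exists. An *augmenting function* is a continuous $\sigma:\mathbb R^m\to\mathbb R_+$ that vanishes at the origin and nowhere else. For $z=(y,r)\in\mathbb R^m\times\mathbb R_+$, it defines the Lagrangian [RW98, Chap. 11K]

$$L(x,z):=\varphi(x)+\langle z,g(x)\rangle,\qquad g(x):=\big(h(x),\sigma(h(x))\big),$$

and the dual function $q(z):=\min_{x\in X}L(x,z)\le\mathtt{PV}$. The *sharp* and *proximal* Lagrangians correspond to $\sigma=\|\cdot\|$ and $\sigma=\frac12\|\cdot\|^2$. All norms are Euclidean.

In [COS22], the penalty $r$ is viewed as the multiplier of the redundant constraint $\sigma(h(x))\le0$, and $q$ is maximized by a proximal bundle method. The subproblems are handled by an *$\eta$-oracle*, which returns $x\in X$ with $L(x,z)\le q(z)+\eta$. Such a point satisfies

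$$\varphi(x)\le\mathtt{PV}+\eta-\langle z,g(x)\rangle.\tag{2}$$

If $x$ is feasible, it is therefore $\eta$-optimal. This is Everett's argument [Eve63], and it motivates the stopping test of [COS22],

$$\sigma(h(x))\le\tau.\tag{3}$$

The analysis in [COS22] takes $\tau=0$, and concerns cluster points of bundle elements with positive limiting weight. An implementation takes $\tau>0$ and returns the first point $x(\tau)$ that passes (3). This point need not carry any weight. Moreover, the dual iterates can be unbounded, so the last term in (2) need not be small. We call a run of the method **sound** if

$$\limsup_{\tau\downarrow0}\varphi(x(\tau))\le\mathtt{PV}+\eta,$$

and ask which augmenting functions and which problems produce sound runs.

A *modulus* of (1) is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$, with $\omega(s)\to0$ as $s\downarrow0$, such that

$$\varphi(x)\ge\mathtt{PV}-\omega(\|h(x)\|)\qquad\text{for all }x\in X.$$

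By compactness, every problem has a modulus. Problems with a linear modulus are called *calm*. They are the ones that admit an exact norm penalty [Bur91].

Suppose that $\sigma=\psi(\|\cdot\|)$ with $\psi$ strictly increasing, that $m\ge2$, and that the stepsizes are bounded above and away from zero. We prove that all runs on all problems with modulus $\omega$ are sound if and only if

$$\limsup_{s\downarrow0}\ \frac{s\,(\omega(s)+\eta)}{\psi(s)}<\infty.\tag{4}$$

The quotient need not tend to zero. This matters, because two central cases lie exactly on the boundary: the sharp Lagrangian with an inexact oracle, and the proximal Lagrangian with an exact oracle on a calm problem.

Primal convergence of modified subgradient methods for the same dual is studied in [Bur+06] and [BIM13]. A general theory is developed in [Dol24], where it is shown that multipliers and penalties can both remain bounded only if the dual has a solution. Safeguarded methods [BFM10] control the last term in (2) by keeping $y$ bounded. Products of multipliers and residuals are explicitly monitored in the stopping criterion of [AMS10], and the bundle certificates in [Kiw06] and [OSL14] control their aggregate counterpart. To our knowledge, it has not been determined when the test (3) suffices on its own.

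Section 2 bounds the dual iterates and extends Everett's argument to nearly feasible points. Section 3 proves the criterion (4). Section 4 gives an explicit example in which every small tolerance fails. Section 5 treats special structures and proposes a safe test.

## 2 Primal and dual properties of the runs

### 2.1 The method and its output

We recall Algorithm 2 of [COS22]. It starts at $z^1=\hat z^1$ with an oracle answer $x^1$ and the bundle $\mathscr B_1=\{1\}$. At iteration $k$ it has a center $\hat z^k=(\hat y^k,\hat r^k)$ and the Lagrangian value $\hat L_k$ computed there. The trial point $z^{k+1}$ solves

$$\max_{z=(y,r)}\ \min_{j\in\mathscr B_k}L(x^j,z)-\frac{\|y-\hat y^k\|^2}{2t_y^k}-\frac{(r-\hat r^k)^2}{2t_r^k}.\tag{5}$$

The predicted increase is $\delta_k:=\min_{j\in\mathscr B_k}L(x^j,z^{k+1})-\hat L_k$. The optimality conditions of (5) give simplicial weights $\alpha_j^k$ such that, with $G^k=(G^k_y,G^k_r):=\sum_j\alpha^k_jg(x^j)$,

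$$z^{k+1}=\hat z^k+(t_y^kG_y^k,\ t_r^kG_r^k),\qquad L(x^j,z^{k+1})=\hat L_k+\delta_k\quad\text{if }\alpha^k_j>0.\tag{6}$$

Points with positive weight are called *active*. It follows that $\delta_k=e_k+Q_k$, where

$$e_k:=\sum_j\alpha_j^kL(x^j,\hat z^k)-\hat L_k\ge-\eta,\qquad Q_k:=t_y^k\|G_y^k\|^2+t_r^k(G_r^k)^2.$$

Given parameters $\beta\in[\frac12,1)$ and $\lambda\in(0,1)$, the iteration continues as follows.

1. *Noise attenuation.* While $\delta_k<(1-\beta)Q_k$, both stepsizes are multiplied by 10 and (5) is solved again.
2. *Primal iterate.* The oracle returns $x^{k+1}$ at $z^{k+1}$.
3. *Monotonicity test.* If $L(x^{k+1},z^{k+1})\ge\hat L_k+\lambda\delta_k$, the step is *serious* and $z^{k+1}$ becomes the center. Otherwise it is *null*.
4. *Update.* The new bundle is a subset of $\mathscr B_k\cup\{k+1\}$ containing $k+1$ and all active indices. Stepsizes are not increased at null steps. After an attenuation, they are not decreased before the next serious step.

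A *run* is an execution that stops only if a feasible point is returned. Let $k(\tau)$ be the first index $k\ge1$ such that $x^k$ passes (3), and set

$$x(\tau):=x^{k(\tau)},\qquad z(\tau)=(y(\tau),r(\tau)):=z^{k(\tau)}.$$

Thus $x(\tau)$ is the output for the tolerance $\tau$. The following assumption is in force everywhere except in Proposition 1.

**Assumption 1 (Stepsizes)** *Along the run, all stepsizes lie in an interval $[t_{\min},t_{\max}]\subset(0,\infty)$.*

We write $\underline\nu$ and $\overline\nu$ for the infimum and supremum of $t_y^k/t_r^k$. An exact oracle never triggers attenuation, so the user can then enforce Assumption 1. For an inexact oracle it is a restriction on the run. The letters $c$ and $C$ denote positive constants that may depend on the problem and the run, but not on $\tau$.

### 2.2 Size of the dual iterates

The first lemma collects standard bundle arguments; see [CL93] and [Kiw06].

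**Lemma 1 (Basic properties)** *The following holds for every run.*

*(i) The sum of $\delta_k$ over the serious steps is finite.*

*(ii) The steps $z^{k+1}-\hat z^k$ are bounded, and $\inf_kq(z^k)>-\infty$.*

*(iii) If the run is infinite, then $\liminf_k\delta_k=0$.*

*(iv) The index $k(\tau)$ is finite for all $\tau>0$.*

*Proof* Each serious step raises $\hat L_k$ by at least $\lambda\delta_k\ge0$, and $\hat L_k\le\mathtt{PV}+\eta$. This gives (i). Item (ii) follows from (6), because $g$ is bounded on $X$, $q$ is Lipschitz, and $q(\hat z^k)\ge\hat L_1-\eta$.

For (iii), by (i) it suffices to consider an infinite tail of null steps. It contains finitely many attenuations, so the stepsizes are eventually nonincreasing. Let $\Phi_k\ge q(\hat z^k)$ be the optimal value of (5). Replacing the model in (5) by $\sum_j\alpha_j^kL(x^j,\cdot)$ changes neither the solution nor the value, and this affine function majorizes the next model. Hence

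$$\Phi_{k+1}\le\Phi_k-\frac{\|z^{k+2}-z^{k+1}\|^2}{2t_{\max}},$$

so $z^{k+2}-z^{k+1}\to0$. Since step $k$ is null,

$$\delta_{k+1}\le L(x^{k+1},z^{k+2})-\hat L_k\le\lambda\delta_k+o(1),$$

and $\delta_k\to0$.

Finally, if no point passed (3), then $G_r^k>\tau$ and $\delta_k\ge(1-\beta)t_{\min}\tau^2$ for all $k$, contradicting (iii). □

Until the method stops, it has seen only points whose infeasibility exceeds $\tau$. For those points a finite penalty is exact, even if the dual has no solution. This permits a Fejér-type estimate.

**Lemma 2 (Dual bound)** *Let $R,\xi\ge0$ and $K\ge1$ be such that*

$$\varphi(x^j)+R\,\sigma(h(x^j))\ge\hat L_k+\xi\qquad\text{for all }j\in\mathscr B_k,\ k<K.$$

*Then, for $k<K$,*

$$\langle G_y^k,y^{k+1}\rangle+G_r^k(r^{k+1}-R)\le\delta_k-\xi.\tag{7}$$

*Moreover, for $k\le K$ and with $C$ independent of $R$ and $K$,*

$$\|y^k\|\le\sqrt{\overline\nu}\,R+C,\qquad r^k\le\Big(1+\sqrt{\overline\nu/\underline\nu}\Big)R+C.\tag{8}$$

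*Proof* Averaging the second relation in (6) and using the hypothesis gives (7). Consider the decreasing function

$$\chi(r):=\overline\nu\,(R-r)_+-\underline\nu\,(r-R)_+.$$

Since $r^{k+1}\ge\hat r^k$, inequality (7) yields

$$\begin{aligned}\|y^{k+1}\|^2-\|\hat y^k\|^2&\le2t_y^k\langle G_y^k,y^{k+1}\rangle\\&\le2(r^{k+1}-\hat r^k)\chi(r^{k+1})+2t_{\max}\delta_k\\&\le2\int_{\hat r^k}^{r^{k+1}}\chi(r)\,dr+2t_{\max}\delta_k.\end{aligned}$$

Summing over the serious steps, we obtain for $k\le K$

$$\|\hat y^k\|^2+\underline\nu\,(\hat r^k-R)_+^2\le\overline\nu R^2+\|y^1\|^2+\underline\nu\,(r^1)^2+2t_{\max}\sum_{i\text{ serious}}\delta_i.\tag{9}$$

Items (i) and (ii) of Lemma 1 now give (8). □

Define

$$\rho(\tau):=\max\{\|h(x)\|:x\in X,\ \sigma(h(x))\le\tau\},$$

$$R(\tau):=\sup\Big\{\frac{(\mathtt{PV}+\eta-\varphi(x))_+}{\sigma(h(x))}:x\in X,\ \sigma(h(x))>\tau\Big\},$$

with $\sup\emptyset:=0$. Lemma 2 applies with $K=k(\tau)$, $R=R(\tau)$ and $\xi=0$. Furthermore,

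$$\lim_{\tau\downarrow0}\rho(\tau)=0,\qquad\limsup_{\tau\downarrow0}\tau R(\tau)\le\eta.\tag{10}$$

The first relation follows from compactness. For the second, given $\varepsilon>0$, choose $\tau_0>0$ such that $\varphi(x)\ge\mathtt{PV}-\varepsilon$ whenever $\sigma(h(x))\le\tau_0$. Then $\tau R(\tau)\le\max\{\eta+\varepsilon,\,C\tau/\tau_0\}$.

### 2.3 Nearly feasible minimizers

By (2), oracle answers are asymptotically $\eta$-optimal if $\|z\|\,\|g(x)\|\to0$. In finite dimensions, boundedness of this product is enough.

**Theorem 1 (Asymptotic Everett theorem)** *Let $x_n\in X$ satisfy $L(x_n,z_n)\le q(z_n)+\eta$. If $g(x_n)\to0$ and $\sup_n\|z_n\|\,\|g(x_n)\|<\infty$, then $\limsup_n\varphi(x_n)\le\mathtt{PV}+\eta$.*

*Proof* Otherwise, by (2), there is a subsequence along which $\langle z_n,g(x_n)\rangle\le-c<0$. In particular, $\|z_n\|\to\infty$. We may assume that

$$z_n/\|z_n\|\to d,\qquad g(x_n)/\|g(x_n)\|\to d'.$$

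The bound on the product gives $\langle d,d'\rangle<0$. Fix $N$ with $\langle d,g(x_N)\rangle<0$. Then $q(z_n)\le L(x_N,z_n)\to-\infty$. On the other hand,

$$q(z_n)\ge L(x_n,z_n)-\eta\ge\min_X\varphi-\|z_n\|\,\|g(x_n)\|-\eta,$$

which is bounded below. This is a contradiction. □

## 3 Characterization of soundness

### 3.1 A sufficient condition

**Theorem 2 (Quality of the output)** *For any augmenting function and any run with an $\eta$-oracle,*

$$\varphi(x(\tau))\le\mathtt{PV}+\eta+\rho(\tau)\big(\sqrt{\overline\nu}\,R(\tau)+C\big).\tag{11}$$

*If $\rho(\tau)R(\tau)$ remains bounded as $\tau\downarrow0$, the run is sound.*

*Proof* Inequality (11) combines (2), (8) and $r(\tau)\ge0$. By (8),

$$\|z(\tau)\|\,\|g(x(\tau))\|\le C(1+R(\tau))(\rho(\tau)+\tau).$$

Under the stated hypothesis, this is bounded by (10), and Theorem 1 applies. □

### 3.2 The exact criterion

We call $\sigma$ *radial* if $\sigma=\psi(\|\cdot\|)$ with $\psi$ continuous, strictly increasing and $\psi(0)=0$.

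**Theorem 3 (Characterization of soundness)** *Let $\sigma$ be radial, $m\ge2$ and $\eta\ge0$. Let $\omega\ge0$ be nondecreasing, with $\omega(s)\to0$ as $s\downarrow0$.*

*(i) If (4) holds, every run with an $\eta$-oracle on a problem with modulus $\omega$ is sound.*

*(ii) If (4) fails, there are a problem with modulus $\omega$ and an $\eta$-oracle such that every run satisfies*

$$\limsup_{\tau\downarrow0}\varphi(x(\tau))=\mathtt{PV}+\eta+1.$$

*They do not depend on the starting point or on the parameters of the method.*

*Proof* For (i), let $\tau=\psi(s)$ and $H:=1+\max_X\|h\|$. Then $\rho(\tau)\le s$, so

$$\rho(\tau)R(\tau)\le\sup_{0<s'\le H}\frac{s'(\omega(s')+\eta)}{\psi(s')}<\infty,$$

and Theorem 2 applies. For (ii) we take $m=2$; further components of $h$ can be set to zero.

*Step 1: the problem.* Choose $s_n\downarrow0$ along which the quotient in (4) tends to infinity, and write $\psi_n:=\psi(s_n)$. Then $\psi_n/s_n\to0$. Put

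$$w_n:=\omega(s_n)\ \text{ if }\eta=0,\qquad w_n:=\min\{\eta,\sqrt{\psi_n/s_n}\}\ \text{ if }\eta>0.$$

In both cases $w_n\to0$, $w_n\le\omega(s_n)+\eta$ and $K_n:=s_nw_n/\psi_n\to\infty$. By selecting a subsequence inductively, we may assume that

$$\psi_n\le s_n/2,\qquad s_{n+1}\le s_n/4,\qquad0<w_{n+1}\le w_n/2,$$

and that, for $n\ge2$,

$$\mu_nK_n\ge n,\qquad\text{where}\quad\mu_n:=\min_{i<n}\frac{\psi(s_i/2)}{s_i/2}.\tag{12}$$

Note that $\mu_n\to0$. The numbers $b_n:=(s_n^2-\psi_n^2)^{1/2}$ are decreasing.

Write $x=(w,u)\in\mathbb R\times\mathbb R^2$, $\varphi(x)=w$ and $h(x)=u$. Let $X$ consist of the points

$$P_n^\pm:=\big(-w_n,(\psi_n,\pm b_n)\big),\qquad W_n:=\big(1,(-s_n/2,0)\big)$$

and their limits $P_\infty=(0,0)$ and $W_\infty=(1,0)$. The optimal value is $0$. Consider any run with an exact oracle, and let $\tau_n:=\psi(s_n/2)$. We claim that $\varphi(x(\tau_n))=1$ for all large $n$.

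*Step 2: position of $(y,r):=z(\tau_n)$.* Every point of $X$ satisfies $u_1\le\sigma(u)$, with equality at the points $P$. By (6),

$$y_1\le C(1+r).\tag{13}$$

Before the test is passed, the bundle contains only points $P_i^\pm$ with $i\le n$ and $W_i$ with $i<n$. Take $n$ so large that $\mu_n\le\underline\nu$, and consider a serious step $k<k(\tau_n)$ with $\delta_k<1$.

If no $W_i$ is active, the first component of $G_y^k$ equals $G^k_r$, and the step does not decrease $y_1-\mu_nr$. If some $W_i$ is active, then (6) and $\hat L_k\le0$ give

$$1-y_1^{k+1}s_i/2+r^{k+1}\psi(s_i/2)<1,$$

so $y_1^{k+1}\ge\mu_nr^{k+1}$. Only finitely many serious steps have $\delta_k\ge1$, and all steps are bounded. Therefore

$$y_1\ge\mu_nr-C,\tag{14}$$

with $C$ independent of $n$.

*Step 3: the output.* Suppose that, for infinitely many $n$, the point $x(\tau_n)$ is some $P_i^\pm$ with $n<i\le\infty$. Compare it with the better of the two points $P_n^\pm$. Setting $w_\infty=\psi_\infty=b_\infty=0$, we obtain

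$$-w_i+(y_1+r)\psi_i-|y_2|b_i\le-w_n+(y_1+r)\psi_n-|y_2|b_n.$$

Thus $y_1+r\ge w_n/(2\psi_n)$. Since $w_n/\psi_n\to\infty$, inequality (13) gives $r\ge cw_n/\psi_n$ for large $n$. By (12), $\psi_n/s_n\le w_n\mu_n/n$. Together with (14), this yields, for large $n$,

$$q(y,r)\le L(W_n,y,r)\le C-r\Big(\frac{\mu_ns_n}2-\psi_n\Big)\le C-\frac c4\mu_nK_n.$$

The right-hand side tends to $-\infty$, contradicting Lemma 1(ii). This proves the claim, and hence (ii) for $\eta=0$.

*Step 4: the case $\eta>0$.* Add the point $(-\eta,0)$ to $X$. The new optimal value is $-\eta$, and $\omega$ is a modulus because $w_n-\eta\le\omega(s_n)$. Exact minimization over the old set gives a value at most $0$, so it is an $\eta$-oracle for the new problem. Its runs are the ones just analyzed. □

**Corollary 1 (Sharp and proximal Lagrangians)** *Let $m\ge2$.*

*(i) For any fixed $\eta\ge0$, a radial $\sigma$ makes all runs on all problems sound if and only if $\liminf_{s\downarrow0}\psi(s)/s>0$.*

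*(ii) With exact oracles, the proximal Lagrangian makes all runs on all problems with modulus $\omega$ sound if and only if $\omega(s)=O(s)$ as $s\downarrow0$.*

*(iii) For the proximal Lagrangian with $\eta>0$, no modulus guarantees soundness.*

*Proof* Only the necessity in (i) needs a comment. If $\psi(s_n)/s_n\to0$ with $s_n\downarrow0$, then (4) fails for $\omega(s):=\sup\{\sqrt{\psi(s_n)/s_n}:s_n\le s\}$. □

### 3.3 Stepsizes driven by noise attenuation

Repeated attenuation can violate Assumption 1. This does not harm the sharp Lagrangian.

**Proposition 1 (Unbounded attenuation)** *Suppose that $\sigma(u)\ge c\|u\|$ near the origin. Replace Assumption 1 by the following conditions: the stepsizes are bounded away from zero, they increase only through attenuation, and $0<\underline\nu\le\overline\nu<\infty$. Then $x(\tau)$ exists for every $\tau>0$, and the run is sound.*

*Proof* Attenuation requires $\beta Q_k<-e_k\le\eta$. Before the test with $\tau\le1$ is passed, $Q_k\ge t_r^k\tau^2$. Hence all stepsizes used until then are at most $T:=C/\tau^2$. In particular, Lemma 1 shows that the test is eventually passed.

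By duality, $\Gamma_k:=\Phi_k-\hat L_k=e_k+Q_k/2$ is the minimum of this expression over all simplicial weights. Reusing the previous weights bounds its next value:

- after a null step, it does not increase;
- after an attenuation, it is at most $e_k+5Q_k\le5\eta/\beta$;
- after a serious step, it is at most $\delta_k+Q_k/2\le C\delta_k$, which is bounded because the serious values of $\delta_k$ are summable.

Thus $Q_k\le2(\Gamma_k+\eta)\le C$, and every step before $k(\tau)$ has length at most $\sqrt{TQ_k}\le C/\tau$. Now use (9) with $T$ in place of $t_{\max}$ and $R=R(\tau)\le C/\tau$. It gives $\|z(\tau)\|\le C/\tau$. Since $\|g(x(\tau))\|\le C\tau$ for small $\tau$, Theorem 1 applies. □

## 4 Example: failure for every small tolerance

The set $X$ in Theorem 3 is countable, and failure was shown along one sequence of tolerances. For power functions, both features can be removed.

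Let $\sigma$ be a positive multiple of $\|\cdot\|^p$ with $p>1$. Fix $c_0>0$, $\theta\in(0,1]$ and $\kappa\in[0,1]$ such that $\kappa>1+\theta-p$. Choose $\gamma$ with

$$1<\gamma<\min\{p,\ p-\theta+\kappa\}.$$

For $x=(w,u)\in\mathbb R\times\mathbb R^3$, consider

$$\min\ w\quad\text{s.t.}\quad(w,u)\in X^+\cup X^-\cup X^0,\quad h(x):=u=0,\tag{15}$$

where, with the convention $\|u\|^0=1$,

$$\begin{aligned}X^\pm&:=\{(w,(a,a,\pm b)):\ b\ge0,\ b^p\le a\le1,\ -c_0b^\theta\le w\le0\},\\X^0&:=\{(\|u\|^\kappa,u):\ u=(-b,a,0),\ 0\le b\le1,\ b^\gamma\le a\le b\}.\end{aligned}$$

Here $\mathtt{PV}=0$, and $c_0s^\theta$ is a modulus. The third coordinates of points in $X^+$ and $X^-$ can cancel in the aggregate, while each point remains too infeasible to pass the test. Meanwhile the first two coordinates push the multiplier far enough to make a point of $X^0$ attractive.

**Theorem 4 (The wrong piece is returned)** *For every run on (15) with an exact oracle, $x(\tau)\in X^0\setminus(X^+\cup X^-)$ for all sufficiently small $\tau>0$.*

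*Proof* Rescaling $r$ and $t_r$, we may take $\sigma=\|\cdot\|^p$. Suppose that $x(\tau)\in X^+\cup X^-$ along a sequence $\tau\downarrow0$. Write

$$s:=\tau^{1/p}\le\tfrac12,\qquad(y,r):=z(\tau),\qquad Y:=1+|y_2|.$$

All points of the three sets satisfy $u_1\le u_2$ and $0\le\sigma(u)\le Cu_2$. By (6), the second component of the centers is nondecreasing, and

$$y_2\ge-C,\qquad y_1+y_2\le CY,\qquad r\le CY.$$

*Step 1: $y_2$ is large.* Write $x(\tau)=(w,(a,a,\pm b))$, so that $a,b\le s$. Then

$$q(y,r)\ge-c_0s^\theta+(y_1+y_2)a-|y_3|s.\tag{16}$$

Take the point of $X^+\cup X^-$ with parameters $b'=2s$, $a'=\max\{a,(2s)^p\}$ and $w'=-c_0(2s)^\theta$, choosing the sign so that $y_3u_3\le0$. It gives

$$q(y,r)\le-c_0(2s)^\theta+(y_1+y_2)a'-2|y_3|s+CYs^p.$$

Since $0\le a'-a\le(2s)^p$, the two inequalities imply

$$s^\theta+|y_3|s\le CYs^p.\tag{17}$$

Hence, for small $s$, we have $y_2\ge cs^{\theta-p}\to\infty$ and $Y\le2y_2$.

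*Step 2: $y_1$ follows $y_2$.* By Step 1 and Lemma 1(ii), there is a fixed $k_0$ such that $\hat y_2^k\ge0$ for $k\ge k_0$. For small $s$ we have $k_0<k(\tau)$. Put

$$\mu:=(s/2)^{\gamma-1}\le1,\qquad D(y):=(\mu y_2-y_1)_+.$$

Consider a serious step with $k_0\le k<k(\tau)$. Let $J$ index the active points that lie in $X^0$, with parameters $a_j,b_j$.

The quantity $\mu u_2-u_1$ is nonpositive on $X^\pm$ and at most $2b$ on $X^0$. Therefore

$$D(y^{k+1})-D(\hat y^k)\le2t_{\max}\sum_{j\in J}\alpha_j^kb_j.$$

A point with $j\in J$ has failed the test, so $b_j>s/2$ and $a_j\ge b_j^\gamma\ge\mu b_j$. Its objective value is nonnegative, and $\hat L_k\le0$. Thus (6) gives

$$y_2^{k+1}a_j-y_1^{k+1}b_j\le\delta_k,\qquad\text{whence}\qquad b_jD(y^{k+1})\le\delta_k.$$

Combining these bounds,

$$D(y^{k+1})^2-D(\hat y^k)^2\le2D(y^{k+1})\big(D(y^{k+1})-D(\hat y^k)\big)\le4t_{\max}\delta_k.$$

Summing and using Lemma 1, we obtain

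$$y_1\ge\mu y_2-C.\tag{18}$$

*Step 3: a better point exists.* For small $s$, inequality (18) gives $y_1+y_2\ge0$. By (16) and (17), $q(y,r)\ge-Cy_2s^p$.

Now evaluate $L$ at the point of $X^0$ with $b=s/4$ and $a=b^\gamma$. Since $\mu b=2^{\gamma-1}b^\gamma$, inequality (18) yields

$$q(y,r)\le s^\kappa+Cs-(2^{\gamma-1}-1)(s/4)^\gamma y_2+Cy_2s^p.$$

As $\gamma<p$ and $\kappa\le1$, the two bounds on $q$ force $y_2s^\gamma\le Cs^\kappa$ for small $s$. By Step 1, $s^{\theta-p+\gamma}\le Cs^\kappa$. This is impossible as $s\downarrow0$, because $\theta-p+\gamma<\kappa$. □

**Corollary 2 (Mixed-integer convex problems and exponents)**

*(i) For the proximal Lagrangian, take $\theta=\frac14$, $\gamma=\frac32$ and $\kappa=0$. Then (15) has linear $\varphi$ and $h$, and $X$ is a union of three compact convex semialgebraic sets. Every run with an exact oracle satisfies $\varphi(x(\tau))=\mathtt{PV}+1$ for all small $\tau$.*

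*(ii) For the proximal Lagrangian and any $\eta>0$, there is a problem of the same kind, with four pieces, whose classical Lagrangian has a saddle point. For a suitable $\eta$-oracle, every run satisfies $\varphi(x(\tau))=\mathtt{PV}+\eta+1$ for all small $\tau$.*

*(iii) Let $\sigma=\|\cdot\|^p$, $\theta\in(0,1]$ and $1<p\le1+\theta$. On problems with modulus $c_0s^\theta$, runs with an exact oracle are sound and satisfy*

$$\varphi(x(\tau))-\mathtt{PV}\le C\,\tau^{(1+\theta-p)/p}\qquad(0<\tau\le1).$$

*For $m\ge3$, the exponent cannot be increased.*

*Proof* Item (i) is a case of Theorem 4. For (ii), take $c_0=\eta$ in (i), add the point $(-\eta,0)$, and let the oracle minimize over the three original pieces. As in Theorem 3, this is an $\eta$-oracle. The added point is feasible and minimizes $\varphi$ over $X$, so it forms a saddle point with $y=0$.

In (iii), soundness and the bound follow from Theorem 2, since $\rho(\tau)\le\tau^{1/p}$ and $R(\tau)\le c_0\tau^{(\theta-p)/p}$. For the last claim, take any $\kappa\in(1+\theta-p,1]$ in (15). By Theorem 4, $\tau':=\sigma(h(x(\tau)))$ is positive for small $\tau$. Moreover, $x(\tau')=x(\tau)$, and the error of this point equals $(\tau')^{\kappa/p}$. □

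In item (i), the only feasible points are $(0,0)$ and $(1,0)$, and the outputs converge to the second. This is compatible with [COS22, Theorem 7], which concerns a particular cluster point of the bundle. It shows that the conclusion attached to the test in Step 3 of that paper's Algorithm 2 needs further hypotheses.

## 5 Safe problems and a safe test

### 5.1 Special structures

The example in Corollary 2(i) is curved and nonconvex, and it has several constraints. With the proximal Lagrangian, an exact oracle and $r^1>0$, none of these features can be dropped.

**Proposition 2 (Guarantees without calmness)**

*(i) Let $X$ be a finite union of polytopes, $h$ affine, and $\sigma$ a positive multiple of $\|\cdot\|^p$ with $p\ge1$. Every run with an $\eta$-oracle satisfies*

$$\limsup_{\tau\downarrow0}\varphi(x(\tau))\le\mathtt{PV}+\Big[2+(2^p-2)\Big(1+\sqrt{\overline\nu/\underline\nu}\Big)\Big]\eta.$$

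*(ii) Let $X$ and $\varphi$ be convex and $h$ affine. Every run with the proximal Lagrangian, an exact oracle and $r^1>0$ is sound.*

*(iii) If $m=1$ and $\sigma$ is radial, every run with an exact oracle is sound.*

*Proof* (i) Take $\tau_n\downarrow0$ realizing the upper limit, with $x_n:=x(\tau_n)$ lying in a single polytope and converging to a feasible point $\bar x$. Write $(y_n,r_n):=z(\tau_n)$ and $\sigma_n:=\sigma(h(x_n))$. For large $n$, the point $2x_n-\bar x$ lies in the same polytope and has residual $2h(x_n)$. Comparing it with $x_n$ gives

$$-\langle y_n,h(x_n)\rangle\le(2^p-1)r_n\sigma_n+\eta+o(1).$$

By (2), $\varphi(x_n)\le\mathtt{PV}+2\eta+(2^p-2)r_n\tau_n+o(1)$. Now apply (8) and (10).

(ii) Let $\hat x$ be the oracle answer at $\hat z^k$. By convexity,

$$L(x^j,\hat z^k)\ge\hat L_k+\tfrac{r^1}{2}\|h(x^j)-h(\hat x)\|^2.$$

Set $V_k:=\sum_j\alpha_j^k\|h(x^j)\|^2$. Averaging gives $e_k\ge\frac{r^1}2(V_k-\|G_y^k\|^2)$, so $\delta_k\ge cV_k$.

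For $k<k(\tau)$, all residuals in the bundle have norm greater than $s:=\sqrt{2\tau}$. Hence $s\|G_y^k\|\le V_k\le C\delta_k$. For every fixed $k_0$, it follows that

$$\limsup_{\tau\downarrow0}s\,\|y(\tau)\|\le C\sum_{k\ge k_0\text{ serious}}\delta_k.$$

Letting $k_0\to\infty$ and using (2) proves the claim.

(iii) If the run is not sound, (2) gives $\tau_n\downarrow0$ with $y_nh_n\le-c$, where $y_n:=y(\tau_n)$ and $h_n:=h(x(\tau_n))\to0$. By symmetry, we may assume that $y_n\to+\infty$.

Consider the last serious step before $k(\tau_n)$ that increased $y$. It ends at some $y_n'\ge y_n-C$. Its index tends to infinity, so its predicted increase tends to zero. It has an active point $x_n'$ with positive residual, and $h(x_n')>|h_n|$ because $x_n'$ failed the test. By (6),

$$y_n'h(x_n')\le\mathtt{PV}-\varphi(x_n')+o(1).$$

The right-hand side is bounded, so $h(x_n')\to0$. The right-hand side is then at most $o(1)$, since the problem has a modulus. Thus $y_n|h_n|\to0$, a contradiction. □

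Item (i) covers the unit-commitment model of [COS22]. For the proximal Lagrangian with a constant ratio $t_y^k/t_r^k$, it bounds the limiting error by $6\eta$.

### 5.2 A test that needs no regularity

The remedy is a pointwise version of the aggregate certificate in [OSL14]. Before solving (5), we stop if some $j\in\mathscr B_k$ satisfies

$$\sigma(h(x^j))\le\tau\qquad\text{and}\qquad\varphi(x^j)\le\hat L_k+\tau,\tag{19}$$

and return $x^j$. As before, we also stop if the oracle returns a feasible point. No additional subproblem is solved.

**Theorem 5 (Safe stopping)** *Under Assumption 1, for any problem (1), augmenting function, $\eta$-oracle and $\tau>0$, the modified method stops after finitely many iterations. Its output satisfies $\sigma(h(x))\le\tau$ and $\varphi(x)\le\mathtt{PV}+\eta+\tau$.*

*Proof* The bounds follow from (2), (19) and $\hat L_k\le\mathtt{PV}+\eta$. Suppose that the method never stops, and put

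$$R:=\frac{\mathtt{PV}+\eta+\tau-\min_X\varphi}{\tau}.$$

Every bundle element violates one of the inequalities in (19). In either case,

$$\varphi(x^j)+R\,\sigma(h(x^j))\ge\hat L_k+\tau.$$

Lemma 2 therefore applies with $\xi=\tau$ and every $K$. The dual iterates are bounded by (8), and (7) gives

$$\tau\le\delta_k+C\|G^k\|\le\delta_k+C\sqrt{\delta_k},$$

where the constants may now depend on $\tau$. This contradicts Lemma 1(iii). □

## 6 Conclusions

Every augmenting function closes the duality gap, but the choice matters for what a small residual certifies. Under Assumption 1 and with at least two constraints, the radial functions for which the feasibility test is always sound are exactly those that grow at least linearly at the origin.

With the proximal Lagrangian and exact subproblems, the test is sound on calm problems, and on the polyhedral, convex and single-constraint problems of Proposition 2. It can fail for every small tolerance on mixed-integer convex problems. Since (19) uses only information already in the bundle, we recommend it in place of (3).

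We have not determined the exact criterion for nonradial augmenting functions, nor the best constant in Proposition 2(i).
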